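# Combining Stochastic Bandits That Are Only Locally Well-Specified

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to combine stochastic contextual bandit algorithms when each is well-specified only on an unknown region of the context space. Our combiner treats the algorithms as black boxes. It keeps an incumbent policy, challenges it on a random sample of small cells, and uses the outcomes to decide where a repair is worth its cost. The price of not knowing the regions depends on their shape. For contexts in $[0,1]^d$ and base algorithms with $\sqrt T$ regret, the optimal regret for $k$ axis-parallel boxes is $\tilde\Theta(\sqrt{kT})$, even when $k$ is unknown. For regions cut out by a fixed number $k\ge2$ of arbitrary hyperplanes in dimension $d\ge 2$, it is $\tilde\Theta(T^{d/(d+2)})$. Oblique boundaries are thus essentially free in the plane and polynomially expensive from dimension three on.

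## 1 Introduction

We consider contextual bandits with i.i.d. contexts. In round $t$ a learner sees a context $c_t$, plays an action $a_t$, and receives a reward in $[0,1]$ with mean $r(c_t,a_t)$. Writing $r_\star(c)=\sup_a r(c,a)$, it seeks to minimize
$$\mathrm{Regret}=\sum_{t=1}^T r_\star(c_t)-r(c_t,a_t).$$

Cutkosky, Das and Purohit [1] give the learner $N$ base algorithms $\mathcal A_1,\dots,\mathcal A_N$ with putative regret bounds, which we take to be $C_i\sqrt t$. An algorithm whose bound actually holds is called well-specified. If there is one, their combiner with equal regret targets achieves $\tilde O(\sigma\sqrt T)$, where
$$\sigma^2=\sum_{i=1}^N (C_i^2+1).$$

Their motivating example pairs an algorithm for linear rewards with one for context-independent rewards. But rewards might be linear for some users, context-independent for others, and linear with another parameter for the rest. Then no base algorithm is well-specified, although every context lies in a region where one would be. We ask: *what does it cost to combine algorithms that are each well-specified only on an unknown region?* The difficulty is that a black box promises nothing once it is given contexts from outside its region. Since $r_\star$ is unknown, its failure need not be visible.

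There is a simple baseline for contexts in $[0,1]^d$ with bounded density and a fixed number of flat boundaries. Run the combiner of [1] separately in each cube of side $h$, and give up on cubes that meet a boundary. This yields
$$\mathbb E[\mathrm{Regret}]\le\tilde O\big(\sigma\sqrt{T/h^d}+hT\big),\tag{1}$$
which has order $T^{(d+1)/(d+2)}$ for the best $h$. Even one unknown threshold on a line then costs $T^{2/3}$, and making each candidate threshold a base algorithm gives the same rate.

We determine the optimal rates for fixed $d$:
$$\begin{aligned}
&\tilde\Theta\big(\sigma\sqrt{kT}\big)&&\text{for $k$ axis-parallel boxes, with $k$ unknown,}\\
&\tilde\Theta\big(\sigma^{4/(d+2)}\,T^{d/(d+2)}\big)&&\text{for a fixed number $k\ge2$ of hyperplanes, with $d\ge2$.}
\end{aligned}\tag{2}$$
One algorithm gives both upper bounds. The first rate cannot be improved even if the boxes are revealed. The second shows that the cost is not governed by the number of parameters of the partition: two parallel planes in $\mathbb R^3$ force regret $T^{3/5}$.

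To our knowledge this question has not been studied. Corralling [2, 3] and regret balancing [4, 5], like [1], compete with the best single base algorithm and pay polynomially for the number of candidates. They also square an unknown regret coefficient, which is unavoidable in general [6]. Using them to tune $k$ would therefore give $k\sqrt T$ in place of $\sqrt{kT}$. Luo et al. [7] pay only logarithmically for the number of candidates, but design them jointly with the combiner. Tekin et al. [8] let the choice of learner depend on the context through a fixed uniform grid. With explicit policy classes and few actions, one can learn the partition as part of the policy [9], but that approach does not apply to black boxes.

Several of our ingredients have precedents. Wei and Luo [10] detect changes over time by running random short copies of an optimistic base algorithm at many scales. Foster et al. [11] exploit the fact that detecting an improvement can be cheaper than learning it. Patching a predictor on a group where a challenger beats it is used in multi-group learning [12, 13]. Our treatment of scales follows Levin's work investment strategy (see [14]).

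Section 2 gives the model. Section 3 presents the combiner and a general regret bound. Section 4 derives (2), including the lower bounds. Complete proofs are in the appendices.

## 2 Problem Setup

Contexts are drawn from an unknown distribution $\mathcal D$. The law of a reward depends only on the context and action. A policy $x$ is a possibly randomized map from contexts to actions. For a set $V$ of contexts, write $p_V=\mathcal D(V)$ and define the *gaps*
$$G(x)=\mathbb E\,[r_\star(c)-r(c,x(c))],\qquad G_V(x)=\mathbb E\,[r_\star(c)-r(c,x(c))\mid c\in V].$$
Both lie in $[0,1]$. All sets and maps are assumed measurable, and $T\ge 2$.

A base algorithm proposes a policy, receives a context and the reward of its action there, and then proposes its next policy. A *combiner* may start any number of independent copies of each base algorithm. It may read and store their policies, and may play any action after seeing the context. A copy advances only through a real round in which its proposed action is played, and each round advances at most one copy.

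This is the protocol of [1], including its duplicates, with two additions. The choice of copy may depend on the context, and old policies may be reused as in [3].

### 2.1 Assumptions

The numbers $C_1,\dots,C_N$ are known. We call $\mathcal A_i$ *well-specified on $V$* if the policies $y_1,y_2,\dots$ of a fresh copy, run on i.i.d. contexts from $\mathcal D(\cdot\mid V)$, satisfy
$$\mathbb E\sum_{\tau=1}^t G_V(y_\tau)\le C_i\sqrt t\qquad\text{for all }t\le T.\tag{3}$$
A set is *good* if some base algorithm is well-specified on it, or if it has probability zero. A region is *served* if all its subsets are good. For example, a linear bandit algorithm serves any region on which the rewards are linear. We assume nothing about the base algorithms on other sets.

The combiner is given two descriptions of the possible geometry.

* A *dictionary* is a finite family of sets of contexts, called *cells*. Each context lies in at most $\ell$ cells. The number $M$ bounds both the number of cells and the number of distinct membership patterns $\{V:c\in V\}$.
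* A family $\mathcal P$ of *plans*, each a set of pairwise disjoint cells, comes with code lengths $\lambda(P)$ satisfying $\sum_{P}e^{-\lambda(P)}\le1$.

Define $\Gamma(P)=\sum_{V\in P}\sqrt{p_V}$. If all cells of $P$ were good, running [1] separately on each would cost about $\sigma\Gamma(P)\sqrt T$ on those cells.

## 3 Surveys over Bandits

The combiner maintains an incumbent policy $x$ and tries to improve it one cell at a time. Trying every cell is too expensive, because the dictionary may be huge. However, a random sample of cells estimates the improvement available from *every* plan at once. We therefore survey a sample, choose a plan, and pay in full only for that plan.

A second issue is the size of the survey, which should grow with the unknown complexity of the partition. Here we use the fact that gaps are nonnegative. Many successful challenges show that $G(x)$ is large, so a larger survey costs no more than the regret we are already suffering.

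Set
$$L=\lceil4\ln(40MNT)\rceil,\qquad B^2=2\sum_{i=1}^N\big(\lceil4C_i^2\rceil+L\big).$$
For a scale $\epsilon\in\{2^{-1},\dots,2^{-L}\}$, let $q_i=(\lceil4C_i^2\rceil+L)/\epsilon^2$ and $m=2\sum_iq_i=B^2/\epsilon^2$.

**Duels.** A *duel* on a cell $V$ uses at most $m$ contexts from $V$. For each $i$ in turn, it starts a fresh copy of $\mathcal A_i$ and plays up to $q_i$ pairs of rounds. The first round of a pair advances the copy, and the second uses $x$. Let $Y_t$ be the copy's total reward minus that of $x$ after $t$ pairs. The copy is abandoned as soon as $Y_t<-2\epsilon q_i$. The duel is *won* if some copy finishes with $Y_{q_i}\ge2\epsilon q_i$. It then returns the uniform mixture of the $q_i$ policies of the first such copy.

**Batches.** Given an integer $n$ and estimates $\hat p_V$, a *batch* runs duels on cells $V_1,V_2,\dots$ concurrently for $24Ln$ rounds. A context $c$ is handed to duel $j$ with probability
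$$w_j(c)=\frac{m}{2Ln\,\hat p_{V_j}}\,\mathbf 1\{c\in V_j\}.$$
With the remaining probability, or if the chosen duel is over, we play $x$. If $\sum_jw_j(c)>1$ for some $c$, the batch is cancelled in advance. Cancelled and unfinished duels count as lost.

> **Algorithm 1: Local Bandit Combiner**
>
> **Input:** base algorithms, $C_1,\dots,C_N$, dictionary, plans, $T$, an integer $s\ge1$, and $\rho_0\ge\sqrt L$.
>
> Start with any policy $x$. For $n=1,2,4,\dots$, perform the following *step* $I=6912\,sL^2$ times. Halt after $T$ rounds.
>
> 1. **Count.** Play $x$ for $n$ rounds, and let $\hat p_V$ be the fraction of these contexts in $V$. Draw $\epsilon$ uniformly from the $L$ scales. Call $V$ *large* if $n\hat p_V\ge m$. Set $K=\lceil\rho_0\sqrt{n/m}\,\rceil$. If $K>n/m$, end the step.
> 2. **Survey.** Make $K$ independent draws. Each gives a large cell $V$ with probability $\hat p_V/\ell$, and is blank otherwise. Run a batch with one duel per nonblank draw. Let $W$ be the number of wins, and $W(P)$ the number on cells of $P$.
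> 3. **Enlarge.** If $W\ge4K^2m/n+L$, double $K$ and return to line 2.
> 4. **Repair.** Among plans with at most $K$ large cells, choose $\hat P$ maximizing $W(P)-\lambda(P)$. If there is none, end the step. Run a batch on the large cells of $\hat P$. On each cell whose duel is won, replace $x$ by the returned policy.

**Theorem 1.** *Suppose there are plans $P_1,\dots,P_s$ whose good cells together cover all contexts outside a set of probability $\zeta$. Define*
$$\rho_\star=2\max_{j\le s}\Big(\Gamma(P_j)+\sqrt{\ell\,(\lambda(P_j)+2L)}\Big),\qquad
\bar\rho=\begin{cases}\rho_0&\text{if }\rho_0\ge\rho_\star,\\ 16\,\ell\rho_\star&\text{otherwise.}\end{cases}$$
*Then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}]=O\big(L^{9/2}s^{3/2}\,\bar\rho\,\sigma\sqrt T+L^2\zeta T\big),$$
*with an absolute implied constant. The algorithm does not know $P_1,\dots,P_s$ or $\zeta$.*

We use the theorem in two ways. When $\ell$ is polylogarithmic, the choice $\rho_0=\sqrt L$ adapts to an unknown $\rho_\star$ without squaring it. When $\ell$ is large, we tune $\rho_0$. What matters then is that the search cost $\sqrt\ell$ is *added* to the repair cost $\Gamma$. We have not optimized the constants or logarithms.

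*Proof sketch.* Ignore logarithms, $s$ and $\zeta$, and take $\rho_0=\rho_\star$. A duel loses about $\epsilon m$ relative to $x$, so a survey of the initial size costs $\sigma\rho_\star\sqrt n$.

Cells of $P_j$ that are too small for a duel contribute at most $\sigma\Gamma(P_j)/\sqrt n$ to $G(x)$. Suppose $G(x)$ is much larger than $\sigma\rho_\star/\sqrt n$. Then at some scale $\epsilon$, some $P_j$ has winnable cells of total mass about $G(x)/\epsilon$. The survey finds about $KG(x)/(\epsilon\ell)\ge\rho_\star^2/\ell\ge\lambda(P_j)$ of them, which is enough to select a comparably useful plan.

The repair then removes a fixed fraction of $G(x)$. Hence the gap stays near $\sigma\rho_\star/\sqrt n$ as $n$ doubles. The full proof is in Appendices A and B.

## 4 Examples and Optimality

In this section contexts lie in $[0,1]^d$ and have bounded density. Implied constants may depend on $d$ and the density bound, and $\tilde O$ hides powers of $\log(NT)$ that may depend on $d$. Proofs are in Appendix C.

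### 4.1 Axis-Parallel Regions

Our first example includes all decision trees with $k$ leaves that split on single coordinates.

**Corollary 2.** *There is a choice of inputs to Algorithm 1, independent of $k$, such that whenever $[0,1]^d$ is covered by $k$ served axis-parallel boxes,*
$$\mathbb E[\mathrm{Regret}]=\tilde O\big(\sigma\sqrt{kT}\big).$$

This is useful even with one base algorithm. Suppose that on each box the reward is linear in $p$ bounded features, with a different bounded parameter per box. Using the algorithm of [15] as the base gives regret $\tilde O(p\sqrt{kT})$, with no dependence on the number of actions.

Knowing the boxes would save only logarithmic factors.

**Proposition 3.** *Let each $C_i$ exceed a sufficiently large absolute constant, and let $T\ge k\sigma^2$. There are base algorithms and a partition into $k$ known boxes such that every learner has expected regret $\Omega(\sigma\sqrt{kT})$ in some environment where all the boxes are served.*

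### 4.2 Oblique Regions

Now let the regions be the connected components left by removing $k$ unknown hyperplanes. Here $k$ is a known constant, on which implied constants may also depend.

**Corollary 4.** *Let $d\ge2$ and $\sigma^2\le T$. There is a choice of inputs to Algorithm 1 such that whenever all regions cut out by some $k$ hyperplanes are served,*
$$\mathbb E[\mathrm{Regret}]=\tilde O\big(\sigma^{4/(d+2)}\,T^{d/(d+2)}\big).$$

For $d=2$ this is $\tilde O(\sigma\sqrt T)$. In higher dimensions the loss is unavoidable.

**Theorem 5.** *For each $d\ge2$ there are $a_d,b_d>0$ with the following property. Let $b_d\ln T\le C^2\le T$. For every combiner there are an environment with uniform contexts, two base algorithms with $C_1=0$ and $C_2=C$, and two parallel hyperplanes whose regions are all served, such that*
$$\mathbb E[\mathrm{Regret}]\ge a_d\,C^{4/(d+2)}\,T^{d/(d+2)}.$$

Since $\sigma^2=C^2+2$ here, the bounds match in both $\sigma$ and $T$.

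The exponent has a simple informal explanation. A layer of thickness $h$ can hide reward $hT$. A cell needs mass about $1/T$ to be tested at all, so for $h\ll T^{-1/d}$ only a flat plate fits inside the layer. A randomly placed and oriented plate fits with probability about $h^{d+1}T$. Equating the hidden reward with the number of trials needed gives $h=T^{-2/(d+2)}$.

## 5 Conclusion

Locally well-specified bandit algorithms can be combined as black boxes, and we have found the optimal cost for axis-parallel and oblique boundaries. The conclusion of [1] asks for bandit settings where combining has little overhead. Corollary 2 supplies one: selecting among all partitions into boxes, of all sizes, costs only logarithmic factors.

Several questions remain. Theorem 5 uses two hyperplanes, and we do not know whether Corollary 4 is tight for one. It also uses an infinite action set and the rule that copies receive only real feedback, so it does not cover combiners that simulate base algorithms on invented data. Finally, we have treated only expected regret and putative bounds of order $\sqrt t$.

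## A Lemmas for the Analysis of Algorithm 1

Fix one step with $n\le T$, and condition on everything before it. Write $G=G(x)$, and let $x'$ be the incumbent after the step.

We always have $m\ge8L$. Every batch has $K\le n/m$, because doubling requires $K\ge W\ge4K^2m/n$. Thus a step has at most $\log_2T+2\le2L$ batches and $O(L^2n)$ rounds. Also $q_i\le m\le T$ whenever a duel is run.

If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX=\mu$, then
$$\Pr[X\ge2\mu+u]\le e^{-u},\qquad\Pr[X\le\mu/2-u]\le e^{-u}.\tag{4}$$
These follow from $\mathbb Ee^{X}\le e^{(e-1)\mu}$ and $\mathbb Ee^{-X}\le e^{-(1-1/e)\mu}$.

Each $w_j$ is constant on $V_j$. So, conditionally on which rounds go to which duels, duel $j$ receives i.i.d. contexts from $\mathcal D(\cdot\mid V_j)$, independently of the other duels. We may therefore generate a complete, independent transcript for each duel in advance, and let the batch reveal a prefix of it.

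For a copy in a duel on $V$, with policies $y_1,y_2,\dots$, put
$$\bar Y_t=\sum_{\tau\le t}\big(G_V(x)-G_V(y_\tau)\big).$$
A transcript is *accurate* if $|Y_t-\bar Y_t|\le\epsilon q_i$ for every copy $i$ and every pair $t$ that it plays. Let $\phi_V$ be the probability that a complete transcript is both accurate and won. The *loss* of a duel is the sum of $G_V(y)-G_V(x)$ over the policies $y$ it plays.

**Lemma 6.** *A transcript is accurate with probability at least $1-2Ne^{-L}$. Moreover:*

1. *An accurate, complete duel has loss at most $2\epsilon m$.*
2. *An accurate win returns $y$ with $G_V(y)\le G_V(x)-\epsilon$. In particular, $\phi_V=0$ if $G_V(x)<\epsilon$.*
3. *If $V$ is good and $G_V(x)\ge4\epsilon$, then $\phi_V\ge1/3$.*

*Proof.* The difference $Y_t-\bar Y_t$ is a sum of at most $2q_i$ martingale differences, each with conditional range of length one. By the maximal Azuma–Hoeffding inequality, its absolute value ever exceeds $\epsilon q_i$ with probability at most $2e^{-\epsilon^2q_i}\le2e^{-L}$.

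Copy $i$ ends with $Y_t\ge-2\epsilon q_i-1$. Under accuracy, its loss is $-\bar Y_t\le3\epsilon q_i+1\le4\epsilon q_i$. Summing over $i$ proves part 1. An accurate winner has $\bar Y_{q_i}\ge\epsilon q_i$, which proves part 2.

For part 3, let $\mathcal A_J$ be well-specified on $V$, and extend its run to $q_J$ rounds if it is abandoned. By (3), $\sum_{\tau\le q_J}G_V(y_\tau)$ has mean at most $C_J\sqrt{q_J}\le\epsilon q_J/2$. With probability at least $1/2$ it is at most $\epsilon q_J$, and then so are its partial sums. If the transcript is also accurate, then $Y_t\ge4\epsilon t-2\epsilon q_J$ throughout. The copy is then never abandoned, and it wins. Hence $\phi_V\ge1/2-2Ne^{-L}\ge1/3$. ∎

Given the outcome of line 1, define
$$\pi=\frac1\ell\sum_{V\text{ large}}\hat p_V\phi_V,\qquad f(P)=\sum_{V\in P,\ V\text{ large}}\hat p_V\phi_V,\qquad\mu(P)=\frac{Kf(P)}{\ell}.$$
Fix any plan $P_\star$ before the step. Call the step *regular* if the following hold.

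* **(a)** Every cell satisfies $np_V/2-L\le n\hat p_V\le2np_V+L$.
* **(b)** No batch is cancelled, and every duel finishes and is accurate.
* **(c)** Every survey satisfies $K\pi/2-L\le W\le2K\pi+L$ and $W(P_\star)\ge\mu(P_\star)/2-L$. It also satisfies $W(P)\le2\mu(P)+\lambda(P)+L$ for all plans $P$.

Since $m\ge8L$, condition (a) implies
$$\hat p_V/3\le p_V\le3\hat p_V\ \text{ for large }V,\qquad\text{and}\qquad np_V\ge3m\ \Rightarrow\ V\text{ is large}.\tag{5}$$

**Lemma 7.** *The step is regular with probability at least $1-\eta$, where $\eta=1/(72T)$.*

*Proof.* By (4), condition (a) fails with probability at most $2Me^{-L}$. Assume it holds, and consider one batch given the past.

In a survey, for fixed $c$, the quantity $2L\sum_jw_j(c)$ is a sum of $K$ independent $[0,1]$-valued variables. Its mean is
$$K\sum_{V\ni c,\ V\text{ large}}\frac{\hat p_V}{\ell}\cdot\frac m{n\hat p_V}\le\frac{Km}n\le1.$$
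It therefore exceeds $2L$ with probability at most $e^{-L}$. A union bound over membership patterns bounds the cancellation probability by $Me^{-L}$. A repair batch is never cancelled, since its cells are disjoint.

The number of rounds handed to a duel on $V$ is binomial with mean $12mp_V/\hat p_V\ge4m$. It is below $m$ with probability at most $e^{-L}$. With Lemma 6, each of the at most $T$ duels is unfinished or inaccurate with probability at most $3Ne^{-L}$.

In a survey, the pairs (drawn cell, complete transcript) are i.i.d. Apply (4) to the counts of accurate wins, taking $u=\lambda(P)+L$ for the last inequality of (c). The total failure probability is at most $4e^{-L}$. Under (b), these counts equal $W$ and $W(P)$.

Altogether, the failure probability is at most
$$\big(2M+2L(M+3NT+4)\big)e^{-L}\le18LMNT\,e^{-L}\le\frac{18MNT}{(40MNT)^2}\le\eta,$$
where we used $Le^{-L/2}\le1$. ∎

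Under the hypotheses of Theorem 1, define
$$g(n)=2\zeta+\frac{144\,sLB\bar\rho}{\sqrt n},\qquad\gamma=\frac1{3456\,sL^2}=\frac2I.$$
Note that $\bar\rho\ge\max(\rho_0,\rho_\star)$ in both cases of the theorem. The next two lemmas bound the cost of a step and its progress.

**Lemma 8.** *The expected regret of the step is $O\big(L^2n\,(G+g(n))\big)$.*

*Proof.* Playing $x$ throughout would cost $O(L^2nG)$. A context handed to a duel on $V$ has law $\mathcal D(\cdot\mid V)$, so the additional expected regret is the expected total loss of the duels. Irregular steps contribute $O(L^2n\eta)=O(L^2n\,g(n))$ to it.

Consider a regular step, and let $K$ be its final survey size. There are at most $3K$ duels in all, with total loss at most $6\epsilon mK$. If $K$ was never doubled, then $K\le2\rho_0\sqrt{n/m}$, so $\epsilon mK\le2\rho_0B\sqrt n\le n\,g(n)$.

Otherwise, use Lemma 6(2), (5), and the fact that each context lies in at most $\ell$ cells:
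$$\pi\le\frac3{\ell\epsilon}\sum_Vp_VG_V(x)\le\frac{3G}\epsilon.$$
The previous survey had size $K/2$ and triggered a doubling. By (c), $K^2m/n+L\le K\pi+L$. Hence $\epsilon mK\le\epsilon n\pi\le3nG$. ∎

**Lemma 9.** $\mathbb E\,G(x')\le(1-\gamma)G+2\gamma g(n)$.

*Proof.* Let $Z=\epsilon\sum p_V$, summed over cells of the repair batch whose complete transcripts are accurate wins. Put $Z=0$ if there is no repair batch. The cells are disjoint, so $0\le Z\le1$. By Lemma 6(2), a regular step has $G(x')\le G-Z$. Therefore
$$\mathbb E\,G(x')\le G-\mathbb EZ+2\eta.$$
Since $B\bar\rho\ge L$, we have $\gamma g(n)\ge1/(24\sqrt T)\ge3\eta$. This proves the lemma when $G<g(n)$. It remains to show that $\mathbb EZ\ge\gamma G-\eta$ when $G\ge g(n)$.

*Finding a plan and a scale.* The covering hypothesis gives
$$G\le\zeta+\sum_{j\le s}\ \sum_{V\in P_j\text{ good}}p_VG_V(x).$$
For each nonzero term, let $\epsilon_V$ be the power of two with $4\epsilon_V\le G_V(x)<8\epsilon_V$. Call $V$ *visible* if
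$$np_V\ge3B^2/\epsilon_V^2\qquad\text{and}\qquad\epsilon_V\ge2\rho_0B/\sqrt n.$$
An invisible cell satisfies $p_VG_V(x)\le(14\sqrt{p_V}+16\rho_0p_V)B/\sqrt n$. So $\zeta$ and the invisible cells together contribute at most $\zeta+30sB\bar\rho/\sqrt n\le G/2$.

For a visible cell, $\epsilon_V$ is one of the algorithm's $L$ scales. By pigeonhole, there are $P_\star\in\{P_1,\dots,P_s\}$ and a scale $\epsilon_\star$ such that the visible good cells of $P_\star$ with $\epsilon_V=\epsilon_\star$ have total mass at least $G/(16sL\epsilon_\star)$. Both are determined before the step, so we may use this $P_\star$ in the definition of regularity.

Let $E$ be the event that $\epsilon=\epsilon_\star$ and that (a)–(c) hold through the last survey. Then $\Pr[E]\ge1/L-\eta$, and we work on $E$ from now on. Visibility gives $\sqrt{n/m}\ge2\rho_0$, so the step does not end in line 1. By (5), the cells just selected are large. With Lemma 6(3),
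$$f(P_\star)\ge\frac{G}{144\,sL\epsilon}.\tag{6}$$
Let $K$ be the final survey size, and set $\rho=K\sqrt{m/n}\ge\rho_0$. Since $m=B^2/\epsilon^2$ and $G\ge g(n)$,
$$\mu(P_\star)\ge\frac\rho\ell\cdot\frac{G\sqrt n}{144\,sLB}\ge\frac{\rho\bar\rho}\ell.\tag{7}$$

*The survey is large enough.* We claim that $\rho\ge\rho_\star$. This is immediate if $\rho_0\ge\rho_\star$. Otherwise $\bar\rho=16\ell\rho_\star$. The last survey did not trigger a doubling, so (c) gives $K\pi<8\rho^2+4L\le12\rho^2$. By (7),
$$16\rho\rho_\star\le\mu(P_\star)\le K\pi<12\rho^2,$$
which proves the claim.

*The chosen plan is useful.* Every large cell has $p_V\ge m/(3n)$. So $P_\star$ has at most $\Gamma(P_\star)\sqrt{3n/m}\le K$ large cells, and is a candidate in line 4. By (7), $\mu(P_\star)\ge\rho_\star^2/\ell\ge4(\lambda(P_\star)+2L)$. Condition (c) and the choice of $\hat P$ give
$$2\mu(\hat P)+L\ \ge\ W(\hat P)-\lambda(\hat P)\ \ge\ W(P_\star)-\lambda(P_\star)\ \ge\ \mu(P_\star)/2-L-\lambda(P_\star).$$
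Thus $\mu(\hat P)\ge\mu(P_\star)/8$, or equivalently $f(\hat P)\ge f(P_\star)/8$.

The repair batch uses fresh transcripts. By (5) and (6), the conditional mean of $Z$ on $E$ is at least $\epsilon f(\hat P)/3\ge G/(3456\,sL)$. Multiplying by $\Pr[E]$ gives $\mathbb EZ\ge\gamma G-\eta$. ∎

## B Proof of Theorem 1

If $T<I$, the regret is at most $T\le\sqrt{IT}$, which is within the claimed bound. Assume $T\ge I$. Call the $I$ steps with a given $n$ an *epoch*. Each step takes at least $n$ rounds, so epoch $n$ is reached only if $n\le1+T/I\le2T/I$. Regret is nonnegative in every round, so we may let all these epochs run to completion.

We claim that the incumbent's expected gap is at most $6g(n)$ throughout epoch $n$. This holds initially, since $g(1)\ge1$, and Lemma 9 preserves it within an epoch. At the end of the epoch, the expected gap is at most
$$(1-\gamma)^I\,6g(n)+2g(n)\le(6e^{-2}+2)\,g(n)\le3g(n)\le6g(2n).$$
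This completes the induction.

By Lemma 8, epoch $n$ has expected regret $O(IL^2n\,g(n))$. Summing over powers of two up to $2T/I$ gives
$$O\big(L^2\zeta T+sL^3B\bar\rho\sqrt{IT}\big).$$
Finally, $I=O(sL^2)$ and $B=O(\sigma\sqrt L)$. ∎

## C Proofs for Section 4

### C.1 Proof of Corollary 2

We may assume $k\le T$. Let $q=\lceil\log_2T\rceil$. The dictionary consists of all products of $d$ dyadic intervals of length at least $2^{-q}$. There are $(q+1)^d$ shapes, and the cells of each shape partition the cube. Take $\ell=s=(q+1)^d$, $M=2^{(q+1)d}$ and $\rho_0=\sqrt L$.

A plan is any set of cells of one shape, with $\lambda(P)=(|P|+1)\ln(2M)$. These code lengths are valid because $\sum_{j\ge0}M^j(2M)^{-j-1}\le1$.

Shrink each of the $k$ boxes so that its endpoints are multiples of $2^{-q}$. This leaves mass $\zeta=O(k/T)$ uncovered. An interval with such endpoints is a disjoint union of dyadic intervals, at most two of each length. So each shrunken box is a union of good cells, at most $2^d$ of each shape.

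Group these cells by shape into $s$ plans. Each has at most $2^dk$ cells. Hence $\lambda(P)=O(k\log T)$, and $\Gamma(P)\le\sqrt{2^dk}$ by Cauchy–Schwarz. Thus $\bar\rho=\tilde O(\sqrt k)$ and $\zeta T=O(k)=O(\sqrt{kT})$. Apply Theorem 1. ∎

### C.2 Proof of Proposition 3

We use two standard facts about $K$-armed bandits.

* MOSS [16] with the doubling trick has expected regret at most $C_0\sqrt{Kt}$ for all $t$, for an absolute constant $C_0\ge1$.
* For $n\ge K\ge2$, there is a prior on Bernoulli instances under which every algorithm has expected regret $\Omega(\sqrt{Kn})$ in $n$ rounds [17, proof of Theorem 5.1].

Assume $C_i\ge2C_0$. Let $\mathcal A_i$ be this version of MOSS on its own block of $\lfloor C_i^2/C_0^2\rfloor$ arms. The total number $K$ of arms is $\Theta(\sigma^2)$ and at most $\sigma^2$.

Use uniform contexts and split the cube into $k$ equal strips. For each strip, draw an independent instance from the prior with $n=\lfloor T/k\rfloor$. A strip is served by the algorithm that owns its best arm.

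Each strip receives at least $n$ contexts with probability at least $1/2$. Given the contexts and the instances and reward sequences of the other strips, the learner is an ordinary bandit algorithm on that strip. Its total expected regret is therefore $\Omega(k\sqrt{Kn})=\Omega(\sigma\sqrt{kT})$. ∎

### C.3 Proof of Corollary 4

Set
$$T'=T/\sigma^2,\qquad h_0=T'^{-2/(d+2)},\qquad\rho=h_0\sqrt{T'}\ge1,\qquad\omega=\rho^{-2/(d-1)}\le1.$$
These satisfy $\omega^{d-1}h_0^{2-d}=\rho^2$.

*The dictionary.* Let $U$ be an $\omega$-net of the unit sphere with $O(\omega^{1-d})=O(\rho^2)$ points. Take any $u\in U$ and powers of two $h,w$ with $h_0/(24d)\le h\le w\le1$. Tile $\mathbb R^d$ by translates of a half-open box with side $h$ along $u$ and side $w$ in $d-1$ orthogonal directions. The cells are the nonempty intersections of all these tiles with the cube.

Then $\ell=O(\rho^2\log^2T)$. There are polynomially many tiles, and their facet hyperplanes form an arrangement with polynomially many faces. So $M=T^{O(1)}$.

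*The plans.* A plan consists of the cells of one tiling whose tile centers lie in an intersection of at most four halfspaces. By the Sauer–Shelah lemma, halfspaces cut out at most $(M+1)^{d+1}$ subsets of $M$ points. We may therefore take $\lambda(P)=\ln|\mathcal P|=O(\log T)$.

*A good cell for each context.* We use a Whitney-type construction with flat tiles. Let the hyperplanes be $H_1,\dots,H_k$, with unit normals $\nu_j$. We may assume that they all meet the cube, since replacing one that does not can only refine the regions. Let $\delta_j$ be the distance from a context $c$ to $H_j$.

Discard the contexts within $h_0$ of some hyperplane, which have mass $O(h_0)$. For any other $c$, let $H_i$ be the nearest hyperplane. Fix $u_i\in U$ within $\omega$ of $\nu_i$, and define
$$\psi_j=\omega+\min_\pm\|\nu_j\pm\nu_i\|<3,\qquad b=\min\Big(\sqrt d,\ \min_j\delta_j/\psi_j\Big)\ge\delta_i/3.$$
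Let $h$ and $w$ be the largest powers of two not exceeding $\delta_i/(12d)$ and $b/(4d)$, respectively. Then $(u_i,h,w)$ indexes one of our tilings. For every $j$, the extent of its tiles in direction $\nu_j$ is at most
$$h+\psi_j\sqrt d\,w<\delta_j/2.\tag{8}$$
The tile containing $c$ therefore meets no hyperplane, and its cell is good.

*Grouping the cells.* The *type* of $c$ is $(i,j,h,w)$, where $j$ attains the minimum defining $b$, and $j=0$ if $b=\sqrt d$. There are $O(\log^2T)$ types.

For each type that occurs, take the cells of tiling $(u_i,h,w)$ whose centers are within $36dh$ of $H_i$ and, if $j\ne0$, within $12d\psi_jw$ of $H_j$. They form a plan $P$. Contexts of this type have $\delta_i<24dh$ and, if $j\neq0$, $\delta_j<8d\psi_jw$. So by (8), $P$ contains the good cell of every such context.

Also by (8), all tiles of $P$ lie within $O(h)$ of $H_i$ and, if $j\ne0$, within $O(\psi_jw)$ of $H_j$. They also lie in a ball of radius $O(1)$. Write $v=hw^{d-1}$ for the volume of a tile. If the tiles of $P$ have total volume $v_P$, the density bound gives $\Gamma(P)=O(v_P/\sqrt v)$.

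*Case 1: $j=0$ or $\psi_j\le2\omega$.* Here $w=\Omega(\min(1,h/\omega))$ and $v_P=O(h)$. Since $h=\Omega(h_0)$,
$$\Gamma(P)^2=O(h/w^{d-1})=O\big(1+\omega^{d-1}h_0^{2-d}\big)=O(\rho^2).$$

*Case 2: $j\neq0$ and $\psi_j>2\omega$.* The sine of the angle between $H_i$ and $H_j$ is $\Omega(\psi_j)$. Hence $v_P=O(hw)=O(v^{2/d})$, using $h\le w$. If $v\le1/T'$, discard the contexts of this type, which have mass $O(T'^{-2/d})=O(h_0)$. Otherwise,
$$\Gamma(P)=O\big(v^{2/d-1/2}\big)=O\big(\max(1,T'^{1/2-2/d})\big)=O(\rho).$$

The hypothesis of Theorem 1 thus holds with $s=O(\log^2T)$, $\zeta=\tilde O(h_0)$ and $\rho_\star=\tilde O(\rho)$, repeating plans if necessary. These bounds do not depend on the hyperplanes, so we may use them to set $s$ and $\rho_0\ge\rho_\star$. The regret is
$$\tilde O\big(\sigma\rho\sqrt T+h_0T\big)=\tilde O(h_0T)=\tilde O\big(\sigma^{4/(d+2)}T^{d/(d+2)}\big).\qquad∎$$

### C.4 Proof of Theorem 5

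*The instance.* Let $\kappa=\lfloor C^2\rfloor$, and let $h\le1/4$ be chosen below. Write a context as $c=(c',c'')\in[0,1]^{d-1}\times[0,1]$, and put $\tilde c=(c',1)$. Draw $\theta$ uniformly from $\Theta=[0,\frac1{4d}]^{d-1}\times[\frac14,\frac12]$. The slab
$$S_\theta=\{c:\ |c''-\langle\theta,\tilde c\rangle|\le h\}$$
has mass $2h$.

The action set is $[0,1]$. Independently of $\theta$, draw $a_\star$ uniformly from $(0,1)$. Action $0$ always pays $1/2$, action $a_\star$ pays $1$ on $S_\theta$, and all other rewards are $0$.

Algorithm $\mathcal A_1$ always proposes action $0$, so it serves both regions outside the slab. Algorithm $\mathcal A_2$ proposes action $1$ for its first $\kappa$ rounds. If all $\kappa$ contexts were in $S_\theta$, it proposes $a_\star$ from then on. Otherwise it continues with action $1$. Inside the slab its regret is $\min(t,\kappa)\le C\sqrt t$, so it serves the slab.

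*No set of $\kappa$ contexts is likely to fit.* We claim that there is a constant $A_d$ such that, with probability at least $7/8$ over the $T$ contexts, every set $Q$ of $\kappa$ of them satisfies
$$\Pr_\theta[Q\subseteq S_\theta]\le A_d\,h^{d+1}T/\kappa.\tag{9}$$

For a $d$-tuple $z=(z_1,\dots,z_d)$ of distinct contexts, let $D(z)=|\det(\tilde z_1,\dots,\tilde z_d)|$, which is almost surely positive. Let $F(z)$ be the set of points $c$ such that
$$\tilde c=\sum_j\beta_j\tilde z_j\ \text{ with all }|\beta_j|\le1,\qquad\Big|c''-\sum_j\beta_jz_j''\Big|\le(d+1)h.$$
The first condition forces $\sum_j\beta_j=1$, and confines $c'$ to a set of volume at most $2^{d-1}D(z)$. So $F(z)$ has volume at most $2^d(d+1)hD(z)$. Call $z$ *flat* if this bound is at most $\kappa/(16T)$.

Take $b_d$ large enough that $j_0=\lceil\kappa/2\rceil\le\kappa-d$ and $T^de^{-\kappa/2}\le1/8$. The probability that some flat tuple $z$ has $j_0$ other contexts in $F(z)$ is at most
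$$T^d\binom T{j_0}\Big(\frac\kappa{16T}\Big)^{j_0}\le T^d(e/8)^{j_0}\le T^de^{-\kappa/2}\le\frac18.$$

Suppose this does not happen. Let $Q$ lie in at least one slab $S_\theta$, as otherwise (9) is trivial. Choose a tuple $z$ in $Q$ maximizing $D(z)$, as in the construction of a barycentric spanner [18]. By Cramer's rule, every $c\in Q$ has coefficients $|\beta_j|\le1$. Since $c$ and the $z_j$ share a slab, the second condition defining $F(z)$ also holds. Thus $Q\subseteq F(z)$, so $z$ is not flat:
$$D(z)>\frac{\kappa}{2^{d+4}(d+1)hT}.$$
The parameters $\theta$ whose slab contains $z$ lie in a parallelepiped of volume $(2h)^d/D(z)$. Dividing by the volume of $\Theta$ proves (9).

Enlarge $A_d$ so that $A_d\ge4^{d+2}$, and set
$$h=\Big(\frac{\kappa^2}{8A_dT^2}\Big)^{1/(d+2)}\le\frac14,\qquad J=\lceil hT/\kappa\rceil.$$

*Coupling.* Consider a reference run with the same contexts and the same internal randomness of the combiner. In this run $\mathcal A_2$ always proposes action $1$, and every nonzero action pays $0$. The reference run is independent of $(\theta,a_\star)$, so it almost surely never plays $a_\star$.

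Say that a copy of $\mathcal A_2$ *matures* when it has been advanced $\kappa$ times. Let $\tau$ be the round in which the $J$th copy matures in the reference run, or $T$ if fewer than $J$ do. The real run agrees with the reference run through round $\tau$, unless one of the first $J-1$ copies to mature had its first $\kappa$ contexts in $S_\theta$. Given (9), this has probability at most
$$(J-1)\,A_dh^{d+1}T/\kappa\le A_dh^{d+2}T^2/\kappa^2=1/8.$$

The number of contexts in $S_\theta$ is binomial with mean $2hT$. We have $hT\ge(8A_d)^{-1/(d+2)}\kappa\ge16$ for large $b_d$. By Chebyshev's inequality, this number is at least $hT$ with probability at least $7/8$.

So with probability at least $5/8$, the two runs agree through $\tau$ and at least $hT$ contexts lie in the slab. On this event there are two possibilities.

* If $J$ copies mature, then action $1$ is played at least $J\kappa\ge hT$ times, each with regret at least $1/2$.
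* Otherwise the runs agree throughout. Then $a_\star$ is never played, and every context in the slab costs at least $1/2$.

The expected regret, averaged over $(\theta,a_\star)$, is therefore at least $5hT/16\ge a_dC^{4/(d+2)}T^{d/(d+2)}$. Some fixed $(\theta,a_\star)$ attains at least this average. ∎
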